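\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,times}
\usepackage[a4paper,total={6.2in,8.5in}]{geometry}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\pE}{\tilde{\mathbb E}}
\newcommand{\Ent}{\mathsf H}
\newcommand{\I}{\mathcal I}
\newcommand{\D}{\mathcal D}
\newcommand{\eps}{\varepsilon}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\dist}{\operatorname{dist}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\title{Learning Binary Latent Variable Models: Entropy Is Enough}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Known algorithms for latent variable models with $d$ binary hidden units either take time exponential in $d$ or need special structure in the joint distribution of the units. We show that high entropy alone suffices. Suppose every $a$-dimensional linear image of the hidden vector carries at least $a/\kappa-1$ bits. Without noise, we find all binary factorizations of the data in time $d^{O(\kappa\log^2(2\kappa))}$. This is polynomial for every fixed $\kappa$, however the units depend on each other. With Gaussian noise of any level, and entropy measured at polynomial resolution, we attain the parametric rate from polynomially many samples. The price is one more factor of $\log d$ in the exponent. Conversely, learning identifiable models with $\kappa\le2k$ is as hard as finding a $k$-clique. The main step is an entropy inequality for sums of samples. It shows that the values of a hidden unit on $O_\kappa(\log d)$ samples determine it by low-degree linear algebra.
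\end{abstract}

\section{Introduction}
We study the computational cost of learning the binary latent variable model
\begin{equation}\label{eq:model}
x=W^\top h+\sigma\xi .
\end{equation}
The hidden vector $h\in\{0,1\}^d$ has an unknown distribution $P_h$, the weight matrix $W\in\R^{d\times m}$ has rank $d$, and $\xi\sim\mathcal N(0,I_m)$ is independent of $h$. The task is to recover $W$, up to the order of its rows, from $n$ independent copies of $x$. The model is used for overlapping clustering, source separation and cognitive diagnosis, where the hidden units are often strongly dependent.

The methods that allow general $P_h$ are exponential in $d$. For $\sigma=0$, Slawski et al.\ \cite{SHL} try all $2^d$ values that a unit can take on $d$ samples. Jaffe et al.\ \cite{J}, whose work is our starting point, obtain the rate $n^{-1/2}$ at every noise level by computing up to $2^d-1$ tensor eigenpairs. They point out that this becomes intractable for large $d$, and discuss cases where fewer candidates suffice.

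Faster methods restrict $P_h$. Orthogonal tensor decomposition covers independent or mutually exclusive units \cite{AGHKT}. The spectral method of Gu et al.\ \cite{GHX} needs samples with a single active unit, and a signal strong enough to decode individual samples. Closest to our results are the linearization method of van der Veen \cite{vdV} (see also \cite{CG}) and the semidefinite program of Kueng and Tropp \cite{KT}. They run in polynomial time under \emph{Schur independence}, which says that the units obey no multilinear quadratic relation. One rule such as ``if unit 1 is on, then units 2 and 3 agree'' already violates it.

\paragraph{An entropy approach}
We introduce the \emph{redundancy} $\kappa\in[1,d]$ of $P_h$. Roughly, it is the largest number of dimensions per bit of entropy in a linear image of $h$. It is defined for every distribution, and we prove three results about it.
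\begin{itemize}
\item Without noise, the model can be learned in time $d^{O(\kappa\log^2(2\kappa))}$ (Theorem~\ref{thm:exact}).
\item With noise, it can be learned at the parametric rate in time $d^{O(\kappa\log^2(2\kappa)\log d)}$ (Theorem~\ref{thm:noisy}). The sample size is a polynomial whose degree does not depend on $\kappa$.
\item Finding a $k$-clique reduces to learning a model with $\kappa\le 2k$ (Theorem~\ref{thm:hard}). So the first exponent is optimal up to the factor $\log^2(2\kappa)$, unless $k$-cliques in $M$-vertex graphs can be found in time $M^{o(k)}$.
\end{itemize}
To our knowledge, no subexponential algorithm was known even for bounded $\kappa$. Ours are subexponential whenever $\kappa=o(d/\log^4d)$. When $W$ is not identifiable, they list every linear function of the data that could serve as a hidden unit.

The idea is as follows. If several $0/1$ quantities sum to zero, each of them is zero. Hence what we learn by guessing the value of a unit on $j$ samples depends only on a signed sum of those samples. Such a sum has few possible values. When the entropy is high, many tuples of samples must share it, and one guess labels them all. This removes a constant fraction of the unknown dimensions at a cost that depends only on $\kappa$.

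\paragraph{Paper outline}
Section~\ref{sec:prelim} defines redundancy. Sections~\ref{sec:exact} and~\ref{sec:noisy} treat $\sigma=0$ and $\sigma\ge0$, and Section~\ref{sec:hard} gives the lower bound. The proofs are in the appendices.

\section{Preliminaries}\label{sec:prelim}
\paragraph{Notation}
We assume $d\ge2$. Logarithms and the Shannon entropy $\Ent$ are in base two. The orthogonal projection onto a subspace $U$ is $\Pi_U$, and $h_{-i}$ is $h$ without its $i$-th entry. We put $C=\E[hh^\top]$. Runtime counts arithmetic operations.

\paragraph{Binary directions and literals}
A vector $v\in\spn(W^\top)$ is a \emph{binary direction} if $v^\top W^\top h\in\{0,1\}$ almost surely. The columns of the pseudo-inverse $W^\dagger$ are binary directions. The algorithms work with $v$, and the analysis uses the equivalent coordinates $u=Wv\in\R^d$.

The two \emph{literals} of a point $s\in\{0,1\}^d$ are the affine forms $u^\top s$ and $1-u^\top s$ in the variable $u$. Both give the same quadratic $q_s=z^2-z$. A literal of a set $S$ means a literal of one of its points.

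\paragraph{Redundancy}
A partition \emph{resolves} a subspace $U\subseteq\R^d$ at scale $\tau\ge0$ if $\|\Pi_U(s-s')\|\le\tau$ whenever $s,s'$ share a cell. Let $\Ent_\tau(U)$ be the least entropy of the cell containing $h$, over all such partitions of $\{0,1\}^d$. In particular, $\Ent_0(U)=\Ent(\Pi_Uh)$.

\begin{definition}
The redundancy of $P_h$ at scale $\tau$ is
\[
\kappa_\tau(P_h)=\max\Big\{1,\ \max_{U\subseteq\R^d}\frac{\dim U}{1+\Ent_\tau(U)}\Big\}.
\]
\end{definition}

Always $1\le\kappa_0\le\kappa_\tau\le d$. The next proposition gives simple sufficient conditions for small redundancy.

\begin{proposition}\label{prop:kappa}
Let $0<\alpha\le1$ and $\tau<d^{-1/2}$.
\begin{itemize}
\item[(a)] Split the units into ordered blocks of size at most $b$. If every nonzero linear function of a block has entropy at least $\alpha$ given the earlier blocks, then $\kappa_0\le b/\alpha$.
\item[(b)] If $\Ent(h_i\mid h_{-i})\ge\alpha$ for all but at most $1/\alpha$ units, then $\kappa_\tau\le1/\alpha$.
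\item[(c)] $\kappa_\tau\le\max\{1,d-\Ent(h)\}$.
\end{itemize}
\end{proposition}

For example, impose the rule $h_1(h_2-h_3)=0$ on each of $d/3$ disjoint triples. Let the triples depend on each other in any way that leaves each allowed pattern a conditional probability bounded below. This model is identifiable and has bounded redundancy by (b), but it is not Schur independent. Part (a) even allows every unit to be a function of the others, as in blocks of four units with odd parity.

The algorithms receive an upper bound $\kappa\le d$ on the redundancy. Throughout, $J$ is the least power of two with
\begin{equation}\label{eq:J}
J\ge16\kappa\log(100J),
\end{equation}
so $J=O(\kappa\log(2\kappa))$.

\section{Learning in the noiseless case}\label{sec:exact}
When $\sigma=0$ the sample matrix is $X=W^\top H$ with $H\in\{0,1\}^{d\times n}$. Suppose $H$ has rank $d$. We compute the set
\[
\mathcal B(X)=\{v\in\spn(X):v^\top X\in\{0,1\}^n\}.
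\]
The factorizations of $X$ with $d$ binary components correspond to the bases of $\spn(X)$ contained in $\mathcal B(X)$. The matrix $H$ is called \emph{rigid} \cite{J} if $u^\top H$ is binary only for $u\in\{0,e_1,\dots,e_d\}$. In that case the nonzero elements of $\mathcal B(X)$ are the columns of $W^\dagger$.

\paragraph{Algorithm outline}
We guess $v^\top x$ on only
\[
T=\lceil4\kappa(\log J)^2(1+\ln d)\rceil
\]
samples, and derive further linear equations from the quadratic constraints. Derivation in bounded degree, with or without guessing, is classical \cite{CEI,CKPS}. Our contribution is the proof that so few guesses and so low a degree suffice.

\paragraph{Computing the candidate set}
Let $Q$ be the span of the quadratics $(v^\top x)^2-v^\top x$ over the first half of the sample. For a linear space $V$ of affine forms, put
\[
\I_a(V)=\spn\{pq:\ q\in Q\cup V,\ p\text{ a polynomial of degree at most }a\}.
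\]
Call $V$ \emph{closed} if it contains every affine form in $\I_{2J}(V)$. The smallest closed space containing a given set of forms is its \emph{closure}, written $\cl$. It is found by at most $d+2$ Gaussian eliminations of size $d^{O(J)}$.

For the analysis, let $S=\{s\in\{0,1\}^d:q_s\in Q\}$. The first lemma says that sums of literals are scarce in every subspace, modulo a closed space.

\begin{lemma}\label{lem:count}
Let $V\subseteq V'$ be spaces of affine forms, with $V$ closed, and let $1\le j\le J$. The sums of $j$ literals of $S$ that lie in $V'$ take at most $(j+1)^{\dim V'-\dim V}$ values modulo $V$.
\end{lemma}

We compare this bound with the entropy of sums of $1,2,4,\dots,J$ samples. Tracking entropy along repeated sums is a familiar device in additive combinatorics; see, for example, \cite{Hoch}. Here it shows that each guess removes a fixed fraction of the remaining dimension.

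\begin{lemma}\label{lem:progress}
Suppose $\kappa_0(P_h)\le\kappa$ and $P_h(S)\ge1-1/d$. Let $u^*$ be binary on $S$. Let $Z_1,Z_2,\dots$ be the literals that vanish at $u^*$ of independent draws from $P_h(\cdot\mid S)$. Let $V$ be a closed space whose zero set contains $u^*$ and has dimension $N\ge16\kappa$. Then for some $2\le j\le J$,
\[
\E\big[\dim\cl(V,Z_1,\dots,Z_j)-\dim V\big]\ge\frac{jN}{2\kappa(\log J)^2}.
\]
\end{lemma}

\paragraph{Filtering}
Once fewer than $16\kappa$ dimensions remain, we enumerate them as in \cite{SHL} and keep the candidates that are binary on all samples.

\begin{algorithm}[ht]
\caption{List all binary factors when $\sigma=0$}\label{alg:exact}
\begin{algorithmic}[1]
\STATE compute $Q$ from the first half of the sample
\STATE take $d+5$ disjoint groups of $T$ samples from the second half
\FOR{each group $x_1,\dots,x_T$ and each $b\in\{0,1\}^T$}
\STATE compute the zero set $F$ of $\cl(v^\top x_1-b_1,\dots,v^\top x_T-b_T)$
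\IF{$F$ is nonempty and $N=\dim F<16\kappa$}
\STATE choose $N$ samples whose forms $v^\top x$ are affine coordinates on $F$
\STATE record the $2^N$ points of $F$ with binary coordinates
\ENDIF
\ENDFOR
\STATE \textbf{return} the recorded $v$ with $v^\top X\in\{0,1\}^n$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:exact}
Let $\sigma=0$, $\kappa_0(P_h)\le\kappa$ and $n\ge cd^3T$, where $c$ is an absolute constant. Algorithm~\ref{alg:exact} runs in time
\[
\mathrm{poly}(m,n)\cdot d^{O(\kappa\log^2(2\kappa))}.
\]
Outside an event of probability $0.1$, it returns $\mathcal B(X)$ whenever $H$ has rank $d$. In particular, it then determines $W$ exactly whenever $H$ is rigid.
\end{theorem}

As a by-product, a distribution whose support spans $\R^d$ has at most $d^{O(\kappa\log^2(2\kappa))}$ binary directions. The theorem of Kupavskii and Weltge \cite{KW} gives the bound $(d+1)2^{d-\Ent(h)}$, which is exponential when $\Ent(h)\le0.99d$.

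\section{Learning in the presence of noise}\label{sec:noisy}
When $\sigma>0$ the literals cannot be observed, so there is nothing to guess. We use a sum-of-squares relaxation \cite{Las} built from four moments of $x$, and move the guessing into its analysis. As in \cite{J}, we treat $d$ and $\sigma$ as known and write $r(u)=\E[\dist(u^\top h,\{0,1\})^2]$.

\paragraph{Non-degeneracy conditions}
One known number $L\ge m$ bounds all scales of the problem.
\begin{itemize}
\item[\textit{(I)}] $\|W\|,\|W^\dagger\|,\sigma\le L$ and $C\succeq I/L$.
\item[\textit{(II)}] $P_h\ge P'/L$ pointwise, for some distribution $P'$ with $\kappa_{1/L}(P')\le\kappa$.
\item[\textit{(III)}] $r(u)\ge\dist(u,\{0,e_1,\dots,e_d\})^2/L$ for all $u$.
\end{itemize}
In \textit{(II)} one may take $P'=P_h$, but it suffices that a small mixture component has high entropy. Condition \textit{(III)} is a quantitative form of the expected rigidity of \cite{J}. It is needed only to single out $W$. All three conditions weaken as $L$ grows.

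We use tolerances $\zeta=L^{-c_1}$, $\eps=L^{-c_2}$, $\eps_0=L^{-c_3}$ and a sample size $n\ge L^{c_4}$. Each $c_i$ is an absolute constant, sufficiently large given the previous ones. After projecting onto the top $d$ principal components we may assume $m=d$ (Appendix~\ref{app:noisy}).

\paragraph{Computing the candidate set}
The binary directions are the zeros of $f(v)=\E[q_h(Wv)^2]$. With $y=v^\top x$ and $\nu=\sigma^2\|v\|^2$,
\begin{equation}\label{eq:f}
f(v)=\E\big[(y^4-6\nu y^2+3\nu^2)-2(y^3-3\nu y)+(y^2-\nu)\big].
\end{equation}
Let $\hat f$ be the corresponding sample average.

A \emph{pseudo-expectation} of degree $2D$ is a linear functional $\pE$ on polynomials of degree at most $2D$ with $\pE1=1$ and $\pE p^2\ge0$. It satisfies a constraint $g\ge0$ if $\pE[p^2g]\ge0$ whenever this is defined. A \emph{box} confines each of $v_1,\dots,v_i$ to an interval, for some $i\le d$. To \emph{test} a box, we search by semidefinite programming for a pseudo-expectation satisfying
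\begin{equation}\label{eq:sdp}
\hat f(v)\le\eps_0,\qquad\|v\|^2\le4L^4,\qquad\text{the linear inequalities of the box, relaxed by }\eps.
\end{equation}
The box is accepted if one is found.

To analyze the test we redefine $S$. Let $\psi(s)$ be the coefficient vector of $q_s$ and let $\Gamma=\E[\psi(h)\psi(h)^\top]$. Let $S$ consist of $0$ and the points of the support with $\psi(s)^\top\Gamma^\dagger\psi(s)\le2d^2/\zeta$. This quadratic form has mean $\operatorname{rank}\Gamma\le2d^2$, so $P_h(S)\ge1-\zeta$.

\paragraph{A guessing game}
The following game is in the spirit of those used for lift-and-project proof systems \cite{BGHMP}. All literals in it are literals of $S$; they include the constants $0$ and $1$. For $K\subseteq\R^d$ and an affine form $\ell$, let $\|\ell\|_K=\sup_{u\in K}|\ell(u)|$, with value $0$ if $K$ is empty. The game starts from
\[
K_0=\{u:\ \|u\|\le4L^3,\ z(u)\ge-\eps\text{ for all literals }z\}.
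\]
In each round a prover names a point of $S$, and an adversary picks one of its two literals $z$. The current set $K$ is replaced by
\[
\big\{u\in K:\ |z(u)|\le\eps,\ \text{ and }|z'(u)-z''(u)|\le\eps\text{ for all literals with }\|z'-z''\|_K\le\tfrac12\big\}.
\]
Call $K$ \emph{settled} if every point of $S$ has a literal with $\|z\|_K\le\eps$. The next lemma is the stable counterpart of Lemma~\ref{lem:progress}.

\begin{lemma}\label{lem:game}
Under condition \textit{(II)}, the prover has a deterministic strategy that reaches a settled set after $t=O(\kappa\log^2(2\kappa)\log d)$ rounds against every adversary.
\end{lemma}

A solution of \eqref{eq:sdp} yields an adversary by repeated conditioning, a standard rounding technique \cite{BRS,BKS}. Our literals are only approximately binary. To keep the degree linear in $t$ we adapt Sherstov's construction of noise-robust monomials \cite{She}.

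\begin{lemma}\label{lem:adv}
Assume \textit{(I)}, and that the coefficients of $\hat f-f$ are at most $L^{O(1)}/\sqrt n$ in absolute value. Let $D$ be a sufficiently large constant multiple of $t$. If a box is accepted, the adversary can play $t$ rounds so that the final set contains a point $Wv$, with $v$ in the box relaxed by $2\eps$.
\end{lemma}

The strategy of Lemma~\ref{lem:game} has at most $2^t$ outcomes, and settled sets have tiny diameter. So few boxes are accepted, and each lies near an almost binary direction.

\paragraph{Filtering}
Under \textit{(III)} the candidates cluster around $0$ and the columns of $W^\dagger$. At each of these points the Hessian of $f$ equals $2W^\top CW$. A local convex minimization of $\hat f$ therefore gives the parametric rate.

\begin{algorithm}[ht]
\caption{Estimate $W$ when $\sigma\ge0$}\label{alg:noisy}
\begin{algorithmic}[1]
\STATE use half of the sample to reduce to $m=d$, and compute $\hat f$ from the other half
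\STATE cut each axis into intervals of length $\zeta$, with independent uniform shifts
\FOR{$i=1,\dots,d$, starting from the unconstrained box}
\STATE extend each box accepted at level $i-1$ by each interval for $v_i$ that meets $[-L^2,L^2]$
\STATE test these boxes; abort if more than $200d2^t$ have been accepted in total
\ENDFOR
\STATE let $\mathcal V$ be the set of centers of the boxes accepted at level $d$
\STATE under \textit{(III)}, choose a maximal $\frac1{2L}$-separated subset of $\{v\in\mathcal V:\|v\|\ge\frac1{2L}\}$
\STATE minimize $\hat f$ on the ball of radius $\zeta^{1/4}$ around each chosen point, obtaining $\hat v_1,\dots,\hat v_d$
\STATE \textbf{return} $\mathcal V$ and, under \textit{(III)}, $\hat W=[\hat v_1,\dots,\hat v_d]^\dagger$, in the original coordinates
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:noisy}
There is an absolute constant $c$ with the following property. Assume \textit{(I)--(II)} and $n\ge L^c$. Algorithm~\ref{alg:noisy} runs in time
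\[
\mathrm{poly}(n,L)\cdot d^{O(\kappa\log^2(2\kappa)\log d)},
\]
and with probability at least $0.9$:
\begin{itemize}
\item[(a)] every binary direction is within $1/L$ of $\mathcal V$, and $r(Wv)\le1/L$ for every $v\in\mathcal V$;
\item[(b)] if \textit{(III)} also holds, then $\|\hat W-W\|_F\le L^c/\sqrt n$ after a permutation of the rows.
\end{itemize}
\end{theorem}

\paragraph{Runtime}
For bounded $\kappa$, Theorem~\ref{thm:exact} gives polynomial time and Theorem~\ref{thm:noisy} gives quasi-polynomial time. We do not know whether the extra $\log d$ is necessary. The constants are large, and we make no claim of practical speed.

\section{Computational hardness}\label{sec:hard}
The dependence on $\kappa$ in the exponent reflects a real obstacle.

\begin{theorem}\label{thm:hard}
There is a randomized polynomial-time reduction from finding a $k$-clique in an $M$-vertex graph to estimating $W$, up to row order, with entrywise error below $1/2$. It works for any $\sigma\in[0,1]$. It needs the learner to succeed only on models with $m=d\le3M^5$ that satisfy \textit{(I)--(III)} with $L=d^{O(1)}$, $P'=P_h$ and $\kappa\le2k$. These models may also be required to satisfy the stability condition of \cite{J}, that $\E[(2h_i-1)hh^\top]$ is invertible for every $i$.
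\end{theorem}

Thus a learner running in time $F(\kappa)\,\mathrm{poly}(L)$, for any function $F$, would give randomized fixed-parameter algorithms for $\mathrm W[1]$. Time $d^{o(\kappa)}\mathrm{poly}(L)$ would give $M^{o(k)}$ for $k$-clique. The assumptions of \cite{J} alone do not allow polynomial time unless $\mathrm{NP}=\mathrm{RP}$.\footnote{We avoid the exponential time hypothesis, whose refutation was announced in 2026; see the discussion in \cite{Kum}.}

These are worst-case statements for each value of $\kappa$. Some distributions of large redundancy are easy for other reasons, such as those with independent, rarely active units.

\appendix

\section{Proof of Proposition \ref{prop:kappa}}
(a) Order the coordinates by blocks, and take a basis of $U$ whose last nonzero positions are distinct. These positions meet at least $\dim U/b$ blocks. Choose one basis vector for each such block, and call them $u_1,u_2,\dots$ in order. The blocks before that of $u_i$ determine $u_1^\top h,\dots,u_{i-1}^\top h$. Given those blocks, $u_i^\top h$ has entropy at least $\alpha$. The chain rule gives $\Ent_0(U)\ge\alpha\dim U/b$.

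(b), (c) Let $A\subseteq\{1,\dots,d\}$ and $a=\dim(U\cap\R^A)\ge\dim U-(d-|A|)$. Write a basis of $U\cap\R^A$ as the rows of a matrix. Choose an $a\times a$ submatrix of largest absolute determinant, on columns $A'\subseteq A$, and multiply by its inverse. The new rows form the identity on $A'$, and by Cramer's rule their entries lie in $[-1,1]$.

Take a partition that resolves $U$ at scale $\tau$. If $s,s'$ share a cell and agree outside $A'$, applying these rows gives $|s_i-s_i'|\le\sqrt d\,\tau<1$ for $i\in A'$. So $s=s'$, and therefore
\[
\Ent_\tau(U)\ge\Ent(h_{A'}\mid h_{-A'})\ge\sum_{i\in A'}\Ent(h_i\mid h_{-i}).
\]
For (b), let $A$ be the non-exceptional units. Then $\Ent_\tau(U)\ge\alpha\dim U-1$. For (c), let $A$ be all units and $\Delta=\max\{1,d-\Ent(h)\}$. The middle term is at least $\dim U-\Delta$, so $\dim U\le\Delta(1+\Ent_\tau(U))$. \qed

\section{Proof of Lemma \ref{lem:count}}
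A polynomial of degree at most $j+1$ in $z_1,\dots,z_j$ that vanishes on $\{0,1\}^j$ has the form $\sum_ip_i\cdot(z_i^2-z_i)$ with $\deg p_i\le j-1$. This follows by reducing it to its multilinear part, which is zero. Evaluated at literals of $S$, such a polynomial therefore lies in $\I_j(0)$.

Let $\pi(y)=\prod_{i=0}^j(y-i)$. By the above, $\pi(y)\in\I_j(V)$ when $y$ is a sum of $j$ literals. This remains true if $y$ is changed by an element of $V$. Write $V'=V\oplus\Lambda$. The values to be counted are then represented by zeros of the map
\[
\Lambda\ni y\ \longmapsto\ \pi(y)\bmod\I_j(V).
\]
The components of this map are polynomials of degree at most $j+1$ on $\Lambda$.

Its derivative is injective at every zero $y$. Indeed, suppose $\ell\in\Lambda$ and $\pi'(y)\ell\in\I_j(V)$. Since $\pi$ has simple roots, $a\pi+b\pi'=1$ for some univariate polynomials with $\deg a\le j-1$ and $\deg b\le j$. Hence
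\[
\ell=a(y)\ell\cdot\pi(y)+b(y)\cdot\pi'(y)\ell\in\I_{2j}(V).
\]
As $V$ is closed, $\ell\in V\cap\Lambda=\{0\}$.

Now take $\dim\Lambda$ generic linear combinations of the components. The finitely many values to be counted are nondegenerate zeros of this square system. By B\'ezout's theorem there are at most $(j+1)^{\dim\Lambda}$ of them. \qed

\section{Proof of Lemma \ref{lem:progress}}
Let $Y_j=Z_1+\dots+Z_j$. Let $\eta_j$ be the entropy of $Y_j$ modulo $V$, and let $g_j$ be the expectation in the lemma.

\emph{One literal has large entropy.} Write the zero set of $V$ as $u^*+U$. We have $Z_1=\pm h^\top(u-u^*)$, so the sign and $Z_1\bmod V$ determine $\Pi_Uh$. Also,
\[
N/\kappa-1\le\Ent_0(U)\le1+\Ent(\Pi_Uh\mid h\in S)+dP_h(S^c).
\]
Hence $\eta_1\ge N/\kappa-4\ge3N/(4\kappa)$.

\emph{A long sum has small entropy.} Apply Lemma~\ref{lem:count} with $V'$ the space of all forms vanishing at $u^*$. With \eqref{eq:J}, this gives $\eta_J/J\le N\log(J+1)/J\le N/(4\kappa)$.

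\emph{The sum determines the closure.} The polynomial $Z_i\prod_{a=1}^j(1-Y_j/a)$ vanishes for all binary values of $Z_1,\dots,Z_j$, so it lies in $\I_j(0)$. It differs from $Z_i$ by $Y_j$ times a polynomial of degree at most $j$. Therefore
\[
\cl(V,Z_1,\dots,Z_j)=\cl(V,Y_j),
\]
and this space is a function of $Y_j\bmod V$.

For even $j\le J$ this space contains $Y_{j/2}$. Since $Y_{j/2}$ and $Y_j-Y_{j/2}$ are independent and identically distributed, Lemma~\ref{lem:count} gives
\[
2\eta_{j/2}-\eta_j=\Ent(Y_{j/2}\bmod V\mid Y_j\bmod V)\le g_j\log(j/2+1)\le g_j\log J.
\]
Divide by $j$ and sum over $j=2,4,\dots,J$. The left side telescopes, and we obtain
\[
\frac N{2\kappa}\le\eta_1-\frac{\eta_J}J\le(\log J)^2\max_j\frac{g_j}j .
\]
This proves the lemma. \qed

\section{Proof of Theorem \ref{thm:exact}}
The quadratics $q_s$ lie in a space of dimension at most $2d^2$. In any list of them, at most $2d^2$ are outside the span of the others. By exchangeability, $\E P_h(S^c)\le4d^2/n$. So with probability at least $0.99$,
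\[
P_h(S^c)\le\frac1{100(d+5)T}.
\]
Condition on such a first half of the sample. At a further cost of $0.01$ in probability, the $d+5$ groups may be treated as independent draws from $P_h(\cdot\mid S)$.

Fix $u^*$ binary on $S$. All of $Q$ vanishes at $u^*$, so taking closures preserves vanishing at $u^*$. Start from $V=\cl(0)$. While the zero set has dimension $N\ge16\kappa$, add a batch of fresh literals of the size given by Lemma~\ref{lem:progress}, and close.

The potential $\sum_{i\le N}1/i$ starts at no more than $1+\ln d$. When $N$ drops to $N'$, it drops by at least $(N-N')/N$. A batch of size $j$ thus lowers it by at least $j/(2\kappa(\log J)^2)$ in conditional expectation. So the expected number of literals used is at most $T/2$. Closure is monotone. By Markov's inequality, with probability at least $1/2$ the correct guess on a given group leaves dimension below $16\kappa$.

This event depends on $u^*$ only through its values on $S$. There are at most $2^d$ possibilities for these, since they are determined on a basis of $\spn(S)$ chosen from $S$. With probability at least $1-2^d2^{-(d+5)}$, each possibility succeeds in some group.

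If $v\in\mathcal B(X)$, then $Q$ vanishes at $v$, so $Wv$ is binary on $S$. Hence $v$ lies in one of the enumerated sets $F$. When $H$ has rank $d$, the coordinates in step 6 exist and $v$ is recorded. The total failure probability is below $0.1$. The runtime is $\mathrm{poly}(m,n)\,2^{T+16\kappa}d^{O(J)}$. \qed

\section{Proof of Lemma \ref{lem:game}}
We identify $s$ with the form $u^\top s$, and measure distances between forms in $\|\cdot\|_K$. All literals have norm at most $1+\eps$. An \emph{idle} round is one in which the prover names an arbitrary point. Put $\gamma=1/(100J)$.

Suppose a partition of $S$ into $M$ cells resolves $U$ at scale $1/L$. Extend it to the cube by singletons. Since $P'(S^c)\le L\zeta\le1/d$, its entropy under $P'$ is at most $\log M+2$. Condition \textit{(II)} gives
\begin{equation}\label{eq:cells}
\dim U\le\kappa(\log M+3).
\end{equation}

Let $\Phi(K)$ be the logarithm of the least number of cells in a partition of $S$ into sets of diameter at most $1/2$. Initially $\Phi\le d$, and $\Phi$ never increases. The prover plays in phases. A phase has a parameter $A$ with $128\le A\le\max\{128,2d\}$, and starts with $\Phi(K)\le A$.

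\paragraph{Step 1: the literals are close to a small space}
The phase begins with an idle round. Take an optimal partition from before that round, and let $\Delta$ be the set of differences within its cells. After the round, $|u^\top\delta|\le\eps$ for all $u\in K$ and $\delta\in\Delta$.

Choose from $\Delta$ a basis of $\spn(\Delta)$ of maximal volume, and let $B$ have these vectors as rows. Each $\delta\in\Delta$ equals $B^\top c$ with $\|c\|_\infty\le1$. Let $U$ be spanned by the eigenvectors of $B^\top B$ with eigenvalue at most $1/(dL^2)$. Then $\|\Pi_U\delta\|\le1/L$, so $\dim U\le\kappa(A+3)$ by \eqref{eq:cells}. For $u\in K$ we have $\|Bu\|\le\sqrt d\,\eps$, and hence $\|\Pi_{U^\perp}u\|\le dL\eps$.

Let $\Lambda$ be spanned by $1$ and the linear forms with coefficient vector in $U$. It has dimension $N\le2\kappa A$. For the rest of the phase, every literal is within $\eps'=d^2L\eps\le\gamma$ of $\Lambda$.

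\paragraph{Step 2: the total gain is bounded}
For a set $\D$ of literals, let $\dim_K\D$ be the least dimension of a linear space of affine forms that is within $\gamma$ of every member of $\D$. A block of rounds leading from $K$ to $K'$ \emph{gains} $g$ if some $\D$ has $\dim_K\D\ge g$ and $\|z\|_{K'}\le\eps$ for all $z\in\D$. We claim that successive blocks in the rest of the phase gain less than $2N$ in total.

In a block that gains $g$, choose $g$ literals of $\D$ in turn, each at distance more than $\gamma$ from the span of the earlier ones. For each chosen $z$, the Hahn--Banach theorem gives a linear functional $\varphi$ with $|\varphi|\le\|\cdot\|_K$ and $\varphi(z)>\gamma$ that vanishes on this span.

If the claim fails, list the first $2N$ pairs $(z_a,\varphi_a)$ in order, and consider the matrix $(\varphi_b(z_a))$. Its entries are at most $2$ in absolute value, and its diagonal entries exceed $\gamma$. For $a<b$ the entry is zero if the pairs come from one block, and at most $\eps$ in absolute value otherwise. Set these entries to zero. The resulting triangular matrix is entrywise within $2\eps'$ of a matrix of rank at most $N$, by Step 1. So all its singular values are at most $4N$, and $N$ of them are at most $4N\eps'$. Its determinant gives
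\[
\gamma^{2N}\le(4N)^N(4N\eps')^N .
\]
This is false for large $c_2$, because $J,N\le L^{O(1)}$. The claim follows.

\paragraph{Step 3: large $\Phi$ allows a fast gain}
For a tuple $\mathbf z$ of $j\le J$ literals, let $\D(\mathbf z)$ be the set of literals that occur in some $j$-tuple whose sum is within $1/4$ of the sum of $\mathbf z$. Suppose the adversary answers the next $j$ rounds with $\mathbf z$. On the new set, every member of $\D(\mathbf z)$ takes values in $[-\eps,\frac14+2j\eps]$. One idle round then makes it at most $\eps$ in absolute value, by comparison with the literal $0$. So in $j+1$ rounds the prover can gain
\[
g_j=\max_{s_1,\dots,s_j\in S}\ \min_{\mathbf z}\ \dim_K\D(\mathbf z),
\]
where $\mathbf z$ ranges over the $2^j$ possible answers.

Let $\hat S\subseteq S$ be a maximal set with pairwise distances above $1/4$. Then $\Phi(K)\le\log|\hat S|$. Let $\omega(a)$ be the largest number of points of $\hat S$ within $\gamma$ of a single space that contains $1$ and has dimension at most $a$. By Step 1, $\omega(N)=|\hat S|$. We show that
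\begin{equation}\label{eq:rec}
\omega(a)\le100^a,\qquad\omega(a)^j\le(100j)^a\,\omega(g_j+1)^j .
\end{equation}

Fix a space attaining $\omega(a)$. A sum of $j$ literals of the points near it is within $j\gamma\le1/100$ of its ball of radius $3j$. That ball is covered by $(100j)^a$ balls of radius $1/16$. So these sums fall into at most $(100j)^a$ classes of diameter below $1/4$. For $j=1$ this gives the first bound.

For the second, assign to each of the $\omega(a)^j$ tuples of points an answer $\mathbf z$ with $\dim_K\D(\mathbf z)\le g_j$. Classify the tuples by the sums of their answers. If $\mathbf z$ is the answer of one tuple in a class, then $\D(\mathbf z)$ contains all answer literals of all tuples in that class. All their points are therefore within $\gamma$ of one space that contains $1$ and has dimension at most $g_j+1$. The class has at most $\omega(g_j+1)^j$ members, which proves \eqref{eq:rec}.

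Apply the second bound with $j=J,J/2,\dots,2$ in turn, starting from $a=N$, and finish with the first. Using \eqref{eq:J},
\[
\Phi(K)\le\frac{N\log(100J)}J+\sum_{j=2,4,\dots,J}\frac{2(g_j+1)\log(50j)}j
\le\frac A8+16+2\log^2(100J)\max_j\frac{g_j}j .
\]
Thus, while $\Phi(K)>A/2$, some $j$ has $g_j/j\ge A/(8\log^2(100J))$.

\paragraph{Step 4: the strategy}
The prover repeats such blocks until $\Phi\le A/2$. Each takes at most $2j$ rounds. The total gain is below $4\kappa A$, so the phase takes at most $1+64\kappa\log^2(100J)$ rounds. After $O(\log d)$ phases we have $\Phi\le128$.

Now start a last phase with $A=128$. After its idle round, while some point has both literals of norm above $1/2$, name that point. Each such round gains $1$, so there are fewer than $512\kappa$ of them. One more idle round settles $K$, and later rounds keep it settled. \qed

\section{Proof of Lemma \ref{lem:adv}}
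Let $\pE$ satisfy \eqref{eq:sdp}. In this appendix $\|p\|=(\pE p^2)^{1/2}$ for polynomials $p$. It is a seminorm in degree at most $D$, and Cauchy--Schwarz holds. All polynomials below have degree $O(t)$, which we take to be at most $D-4$. Put $\beta=\eps/20$ and $\theta=\beta^{2t+2}$. We may assume $(t+4)\beta\le1$.

The ball constraint gives $\|v_ip\|\le2L^2\|p\|$. Hence $|\pE[p^2(f-\hat f)]|\le\eps_0\|p\|^2$, and so $\pE[p^2f]\le2\eps_0\|p\|^2$. For $s\in S$ we have $\psi(s)\psi(s)^\top\preceq(2d^2/\zeta)\Gamma$, so $(2d^2/\zeta)f-q_s^2$ is a sum of squares. For a literal $z$ of $s$ we also have $(1-2z)^2=1+4q_s$. It follows that
\begin{equation}\label{eq:op}
\|q_sp\|\le\beta\|p\|,\qquad\|(1-2z)p\|\le2\|p\|.
\end{equation}

\paragraph{Step 1: conditioning}
For each multiset $E$ of at most $t+4$ literals, we construct a linear functional $\mu_E$ on affine forms. It plays the role of expectation restricted to the event that all literals in $E$ vanish. Writing $p_E=\mu_E(1)$, we will have $p_\emptyset=1$ and:
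\begin{itemize}
\item[(i)] $\mu_E=\mu_{E,z}+\mu_{E,1-z}$ for every literal $z$, if $|E|<t+4$;
\item[(ii)] $\mu_E(\ell)\ge-\theta$ if $\ell=1$, if $\ell=2L^3-a^\top u$ for a unit vector $a$, or if $\ell\ge0$ is a box constraint in \eqref{eq:sdp};
\item[(iii)] $|\mu_E(z)|\le2\beta p_E+\theta$ for $z\in E$.
\end{itemize}

Let $E=(z_1,\dots,z_k)$. Consider power series in commuting symbols $\alpha_i,q_i$ subject to $\alpha_i^2=1+4q_i$. Each has a unique expansion $F=\sum c_{A,\nu}\alpha^Aq^\nu$ with $A\subseteq\{1,\dots,k\}$ and $\nu\in\mathbb N^k$. The norm
\[
|F|=\sum|c_{A,\nu}|\,2^{|A|}8^{-|\nu|}
\]
is submultiplicative, since $|1+4q_i|\le4$. Define
\[
\pi_i=\tfrac12\big(1+\alpha_i(1+4q_i)^{-1/2}\big),\qquad g_i=\tfrac12\big(1-(1+4q_i)^{1/2}\big).
\]
Then $|\pi_i|\le\frac12+\sqrt2\le2$ and $|g_i|\le\frac12$. Moreover,
\[
\pi_i^2=\pi_i,\qquad\tfrac12(1-\alpha_i)\pi_i=g_i\pi_i .
\]

Let $b=6t+14$. Let $w$ and $\bar g_i$ be the truncations of $\prod_i\pi_i$ and $g_i$ to the terms with $|\nu|<b$. The series having only terms with $|\nu|\ge b$ form an ideal. By the two identities, it contains
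\[
w^2-w\qquad\text{and}\qquad\big(\tfrac12(1-\alpha_i)-\bar g_i\big)w .
\]
Both are finite sums of terms of degree $O(t)$, and both have norm at most $2\cdot4^k$.

Now substitute $\alpha_i=1-2z_i$ and $q_i=z_i^2-z_i$, and set $\mu_E(\ell)=\pE[w\ell]$. Replacing $z_i$ by $1-z_i$ replaces $\pi_i$ by $1-\pi_i$. Truncation is linear, so (i) holds exactly.

Put $\eta=2\cdot4^k(8\beta)^b$. Applying \eqref{eq:op} term by term gives
\[
\|w\|\le2^k,\qquad\|w^2-w\|\le\eta,\qquad\|z_iw\|\le\|\bar g_iw\|+\eta\le2\beta\|w\|+\eta .
\]
Thus $|\mu_E(\ell)-\pE[w^2\ell]|\le\eta\|\ell\|$. The forms in (ii) have $\pE[w^2\ell]\ge0$ and $\|\ell\|\le L^{O(1)}$. For (iii), $|\pE[w^2z_i]|\le2\beta(p_E+\eta)+2^k\eta$. All error terms are at most $L^{O(1)}8^{t+4}(8\beta)^b\le\beta^{-t-5}\beta^{b/2}=\theta$. This proves (ii) and (iii).

\paragraph{Step 2: the adversary}
Let $E_i$ be the first $i$ answers and $K_i$ the set after $i$ rounds. The adversary always picks the answer with the larger value of $p_{E_i}$. By (i), $p_{E_i}\ge2^{-i}$. When $p_G>0$, define the point $u_G$ by $\ell(u_G)=\mu_G(\ell)/p_G$ for all affine $\ell$. We prove by induction on $i\le t$ that
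\begin{equation}\label{eq:ind}
G\supseteq E_i,\quad|G|\le t+2,\quad p_G\ge\beta^{2t-i}\qquad\Longrightarrow\qquad u_G\in K_i .
\end{equation}

For any such $G$ we have $(t+4)\theta\le\beta p_G$. For any literal $z$, (i) and (iii) give
\begin{equation}\label{eq:lit}
|\mu_G(z)-p_{G,1-z}|=|\mu_{G,z}(z)-\mu_{G,1-z}(1-z)|\le3\beta p_G .
\end{equation}
With (ii), this yields $z(u_G)\ge-4\beta$ and $\|u_G\|\le4L^3$. That is the case $i=0$.

Let $G$ satisfy the hypothesis for $i+1$. Then $u_G\in K_i$ by induction. By (iii), the latest answer $z$ has $|z(u_G)|\le3\beta$. Suppose two literals satisfy $z'(u_G)-z''(u_G)>\eps$. By (i) and \eqref{eq:lit},
\[
p_{G,1-z',z''}-p_{G,z',1-z''}=p_{G,1-z'}-p_{G,1-z''}>14\beta p_G .
\]
By (i) and (ii), deleting a literal lowers $p$ by at most $\theta$. So $G'=(E_i,1-z',z'')$ has
\[
p_{G'}\ge14\beta p_G-(t+3)\theta\ge\beta^{2t-i}.
\]
By induction $u_{G'}\in K_i$, and (iii) gives $z'(u_{G'})-z''(u_{G'})\ge1-6\beta>\frac12$. Hence round $i+1$ imposes no constraint on this pair. Therefore $u_G\in K_{i+1}$, which proves \eqref{eq:ind}.

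Finally, $p_{E_t}\ge2^{-t}\ge\beta^t$, so $u_{E_t}\in K_t$. By (ii), this point violates the box constraints of \eqref{eq:sdp} by at most $\eps$. \qed

\section{Proof of Theorem \ref{thm:noisy}}\label{app:noisy}
\paragraph{Estimation}
The matrix $\E[xx^\top]=W^\top CW+\sigma^2I$ has a gap of at least $L^{-3}$ after its $d$-th eigenvalue. Let $B\in\R^{m\times d}$ hold the top $d$ orthonormal eigenvectors of its estimate from the first half of the sample. By Chebyshev's inequality and the Davis--Kahan theorem, $\|WBB^\top-W\|\le L^{O(1)}/\sqrt n$ with probability $0.99$. A bound of the same form then holds for the difference of the pseudo-inverses $B(WB)^{-1}$ and $W^\dagger$.

On the second half, $B^\top x$ follows \eqref{eq:model} exactly, with the square weight matrix $WB$ and with $2L$ in place of $L$. Outputs are mapped back by $v\mapsto Bv$ and $\hat W\mapsto\hat WB^\top$. So it suffices to treat $m=d$. By \eqref{eq:f} and Chebyshev's inequality, with probability $0.99$ all coefficients of $\hat f-f$ are at most $L^{O(1)}/\sqrt n$ in absolute value.

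\paragraph{Every binary direction is found}
A binary direction $v^*$ has $(Wv^*)^\top C(Wv^*)\le1$, so $\|v^*\|\le L^2$. Suppose a box contains $v^*$. On the cube of side $\eps_0^2$ around $v^*$, all constraints in \eqref{eq:sdp} hold with slack at least $\eps_0/2$. The moments of the uniform measure on this cube are therefore feasible.

Expanding in Legendre polynomials on the cube shows that the matrices of the semidefinite program have eigenvalues at least $\eps_0^{O(D)}$ at this point. The feasible set thus contains a ball of radius $\eps_0^{O(D)}$. It lies in a ball of radius $L^{O(D)}$. The ellipsoid method \cite{GLS} finds a feasible point in time polynomial in the size of the program and the logarithm of the ratio of these radii. This is $d^{O(D)}\mathrm{poly}(L)$, and we allow each test that much time. So the box is accepted. Unless the algorithm aborts, $v^*$ is within $d\zeta$ of $\mathcal V$.

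\paragraph{Few boxes are accepted}
Fix the strategy of Lemma~\ref{lem:game}, which does not depend on the grid. It has at most $2^t$ nonempty final sets $K$, all settled. Two points of one such set have $|(u-u')^\top s|\le2\eps$ for all $s\in S$. Since
\[
\E[hh^\top1_{h\in S}]\succeq(1/L-d\zeta)I\succeq I/(2L),
\]
the set $W^{-1}K$ has diameter at most $3L^2\eps$. Choose a point $v_K$ in it. Then $r(Wv_K)\le\eps^2+16dL^6\zeta$.

By Lemma~\ref{lem:adv}, every accepted box is within $5L^2\eps$ of some $v_K$ in the maximum norm. At each level, the expected number of grid boxes this close to a fixed point is at most $(1+10L^2\eps/\zeta)^d\le2$. So the algorithm aborts with probability at most $0.01$. It performs at most $2^t\mathrm{poly}(L)$ tests, which gives the stated runtime.

Each $v\in\mathcal V$ is within $d\zeta$ of some $v_K$. The function $\sqrt r$ is $\sqrt d$-Lipschitz, so $r(Wv)\le L^{O(1)}\zeta$, with an exponent independent of $c_1$. This proves (a).

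\paragraph{The parametric rate}
Under \textit{(III)}, each $v\in\mathcal V$ is within $L^{O(1)}\sqrt\zeta$ of $0$ or of a column $v_i$ of $W^{-1}$. These $d+1$ points are at least $1/L$ apart. So step 8 keeps exactly one point near each $v_i$, and the ball used in step 9 contains $v_i$.

At $v_i$ we have $q_h=0$ and $(2h_i-1)^2=1$. Hence $\nabla f(v_i)=0$ and $\nabla^2f(v_i)=2W^\top CW\succeq2L^{-3}I$. The third derivatives of $f$ nearby are at most $L^{O(1)}$. So $\nabla^2\hat f\succeq L^{-3}I$ on the ball, and the minimization is a convex problem, solvable to accuracy $1/n$ in polynomial time. Since the minimizer has $\hat f(\hat v_i)\le\hat f(v_i)$,
\[
\|\hat v_i-v_i\|\le2L^3\|\nabla\hat f(v_i)\|\le L^{O(1)}/\sqrt n .
\]
Inverting $[\hat v_1,\dots,\hat v_d]$ proves (b). \qed

\section{Proof of Theorem \ref{thm:hard}}
Let $2\le k\le M$. The reduction can add noise itself, so take $\sigma=0$.

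\paragraph{Isolating a clique}
Give each pair of a position $j\le k$ and a vertex $p$ an independent uniform weight $w(j,p)\in\{1,\dots,2kM\}$. If the graph has a $k$-clique, the isolation lemma \cite{MVV} says that with probability at least $1/2$ exactly one ordered $k$-clique has minimum total weight. We try every value $a^*\le2k^2M$ for this minimum.

An \emph{item} is a triple $(j,p,a)$ with a running weight $1\le a\le2k^2M$. We require $a=w(1,p)$ if $j=1$, and $a=a^*$ if $j=k$. Two distinct items \emph{conflict} in any of three cases:
\begin{itemize}
\item they have the same position;
\item their vertices are equal or non-adjacent;
\item they are $(j,p,a)$ and $(j+1,p',a')$ with $a'\ne a+w(j+1,p')$.
\end{itemize}
Conflict-free sets of $k$ items correspond to ordered cliques of weight $a^*$. Let $d-1\le2M^5$ be the number of items. For successful weights and the right $a^*$ there is exactly one such set. Let $c\in\{0,1\}^{d-1}$ be its indicator.

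\paragraph{The model}
Write $x=(b,y)\in\R^{d-1}\times\R$. The \emph{test points} are the $d$ unit vectors, the sums $e_i+e_{i'}$ over conflicting items, and $(\mathbf1,-k)$. There are at most $d^2$ of them. For each, fix an independent uniform number $\lambda_x\in\{1,\dots,100d^2\}/(100d^4)$.

To draw a sample, toss a fair coin. On heads, choose a uniform position, let $b$ indicate a uniform subset of its items, and set $y=0$. On tails, output each test point with probability $\lambda_x$, and $0$ otherwise. This does not use $c$.

The vector $h=(b,\,y+c^\top b)$ is always binary. Also $x=W^\top h$, where $W$ has the rows $(e_i,-c_i)$ and $(0,1)$. An estimate of $W$ with entrywise error below $1/2$ reveals $c$, and the resulting clique can be checked.

\paragraph{The conditions}
Clearly $\|W\|,\|W^{-1}\|\le1+\sqrt k$. For $v\in\R^d$, let $\delta$ be the largest distance of $v^\top x$ from $\{0,1\}$ over the test points. Then $r(Wv)\ge\delta^2/(200d^4)$, and some $\bar v\in\{0,1\}^d$ has $\|v-\bar v\|_\infty\le\delta$.

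If $\delta\ge1/(3d)$, then $\|v\|\le4d^{3/2}\delta$. Otherwise $\bar v$ is binary on all test points, since these are integer vectors of $\ell_1$-norm at most $2d$. The items selected by $\bar v$ are then conflict-free, and their number is $k\bar v_d$ or $k\bar v_d+1$. So $\bar v$ is $0$, a vector $(e_i,0)$, or $(c,1)$. The nonzero ones are the columns of $W^{-1}$. In both cases $v$ is within $4d^{3/2}\delta$ of $0$ or of such a column. This gives \textit{(III)} with $L=d^{O(1)}$. Applying \textit{(III)} to small $u$ gives $C\succeq I/L$, and hence \textit{(I)}.

Let item $i$ have $c_i=0$. Given heads and the position of $i$, the unit $h_i$ is a fair bit independent of $h_{-i}$. Hence $\Ent(h_i\mid h_{-i})\ge1/(2k)$. Only $k+1\le2k$ units remain, so Proposition~\ref{prop:kappa}(b) gives \textit{(II)} with $\kappa\le2k$.

Finally, $\det\E[(2h_i-1)xx^\top]$ is a polynomial of degree at most $d$ in the $\lambda_x$. The product of the $\lambda_x$ over the $d$ unit vectors has coefficient $\pm2^{-d}$ in it. By the Schwartz--Zippel lemma, all $d$ determinants are nonzero with probability at least $0.99$. Since $W$ is invertible, this is the stability condition. Repeating the reduction amplifies its success probability. \qed

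\end{document}
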